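# A short proof of the asymptotic optimality of a generalized greedy algorithm for the random multi-knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rinnooy Kan, Stougie and Vercellis showed that a greedy algorithm for the random {0,1} multi-knapsack problem is asymptotically optimal with probability one if its weights minimize the expected Lagrangean bound. We give a short, self-contained proof. The number of constraints is fixed, and each capacity is a fixed proper fraction of the expected total requirement. The items are independent and identically distributed, with finite means and positive requirements, and the profit of an item equals any given weighted sum of its requirements with probability zero. The proof applies the strong law of large numbers to the requirements of the items above a fixed threshold. It needs neither the asymptotic value of the optimum nor an estimate of the point at which the algorithm stops.

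*Keywords.* Multi-knapsack problem, greedy heuristic, surrogate relaxation, probabilistic analysis.

## 1. Introduction

An instance of the multi-knapsack problem consists of a capacity vector $b\in\mathbb R^m$ and $n$ items. Item $j$ has a profit $c_j\ge 0$ and a requirement vector $a_j\in\mathbb R^m$. Inequalities between vectors, strict or not, are meant in every component, and we take $b>0$ and $a_j>0$. The problem is to find

$$
z^I=\max\Big\{\sum_{j=1}^n c_jx_j:\ \sum_{j=1}^n a_jx_j\le b,\ \ x_j\in\{0,1\}\ \ (j=1,2,\dots,n)\Big\}. \tag{1}
$$

For a nonzero vector of weights $w\ge0$, the generalized greedy algorithm of Rinnooy Kan, Stougie and Vercellis [10] lists the items by nonincreasing ratio

$$
\varrho_j=\frac{c_j}{w^{\mathrm T}a_j},
$$

with ties broken arbitrarily. Its simplified version accepts items from this list and stops at the first one that does not fit. We denote the resulting profit by $z^H(w)$. The full version skips the items that do not fit and continues, obtaining a profit $z^G(w)$. Thus $z^H(w)\le z^G(w)\le z^I$.

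The main result of [10], Theorem 5.4, concerns random instances. It states that $z^H/z^I\to1$ with probability one (wp1) for weights that depend only on the distribution of an item and the capacity per item. The proof has three stages. First, the optimality conditions for the weights and the limit of $z^I/n$ are taken from Meanti et al. [9], whose analysis uses a uniform strong law of large numbers. Next, the random ratio at which the algorithm stops is shown to tend to 1, by two tail estimates. Finally, a further tail estimate controls the profit collected above this random ratio.

Rates of convergence for the optimal value are given in [5]. Greedy algorithms are analyzed probabilistically for a single constraint in [3], and for the generalized assignment problem in [11]. Li and Ye [8, Section 4.3] use the same weights as fixed prices for items arriving on-line, and bound the expected loss under boundedness and nondegeneracy assumptions.

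Our proof replaces the comparison of two limiting values by a comparison within each instance: the fraction of the optimum that the algorithm earns is at least the fraction of the weighted capacity that it fills. It then suffices to exhibit an initial segment of the list that fits and nearly fills the weighted capacity. A fixed threshold, supplied by the intermediate value theorem, defines such a segment.

The ingredients have precedents. The comparison is Dantzig's bound [2] for a surrogate constraint [6], derived by Everett's multiplier argument [4]. The optimality conditions appear in [9], and we prove them again. Raising the threshold above 1 to create slack occurs in the proof of [10, Lemma 5.3], and a similar margin is used in on-line linear programming [1]. Our contribution is to combine these so that the limit theory of [9] and all the tail estimates become unnecessary.

Section 2 contains the deterministic comparison. Section 3 specifies the stochastic model and the weights, and the theorem is proved in Section 4.

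## 2. Surrogate relaxation and a deterministic error bound

Every feasible solution of (1) satisfies the surrogate constraint $\sum_j w^{\mathrm T}a_jx_j\le w^{\mathrm T}b$. This yields the following bound, for any nonzero $w\ge0$.

**Lemma 2.1.** *Let $t\ge0$, and let $A=\sum_{j:\,\varrho_j>t}a_j$. If $A\le b$, then*

$$
z^H(w)\ \ge\ \frac{w^{\mathrm T}A}{w^{\mathrm T}b}\,z^I .
$$

**Proof.** Put $C=\sum_{j:\,\varrho_j>t}c_j$, $W=w^{\mathrm T}A$ and $B=w^{\mathrm T}b$, so that $tW\le C$ and $W\le B$. The items with $\varrho_j>t$ head the list and fit together, so $z^H(w)\ge C$. For an optimal solution $x$ of (1), the surrogate constraint gives

$$
z^I\le tB+\sum_{j=1}^n(c_j-t\,w^{\mathrm T}a_j)x_j\le tB+(C-tW),
$$

because the coefficient of $x_j$ is positive exactly when $\varrho_j>t$. Hence

$$
Wz^I\le WC+tW(B-W)\le WC+C(B-W)=BC. \qquad\square
$$

## 3. Stochastic model and choice of the weights

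Fix $m$, and let $(c_1,a_1),(c_2,a_2),\dots$ be independent copies of a random pair $(c,a)$. The $n$th instance consists of the first $n$ items and the capacities $b=n\beta$. Its solution values carry a subscript $n$. We assume:

- **(A1)** $c\ge0$ and $a>0$ wp1, and both have finite means;
- **(A2)** $\Pr\{c=w^{\mathrm T}a\}=0$ for every $w\ge0$;
- **(A3)** $0<\beta<E[a]$.

These assumptions cover the model of [10]. There the means are finite, (A3) is assumed, and $c$ and $a$ are nonnegative and have densities, which gives (A1). Condition (A2) follows by conditioning on $a$, since $c$ has a density and is independent of $a$. This independence is left implicit in [10]. Example 4.3 shows that the theorem would be false if arbitrary dependence were allowed. The conditions of [10] on supports, bounded density and second moments are not needed.

Write $y^+=\max\{y,0\}$, and write $E[X;R]$ for the expectation of $X$ times the indicator of the event $R$. As in [10], the weights are chosen to minimize

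$$
L(w)=w^{\mathrm T}\beta+E[(c-w^{\mathrm T}a)^+]\qquad(w\ge0).
$$

A minimizer exists, because $L$ is continuous and $L(w)\ge w^{\mathrm T}\beta$ with $\beta>0$. We allow any minimizer, so uniqueness plays no role.

**Lemma 3.1.** *Assume* (A1)–(A3), *and let $\lambda$ minimize $L$ over $w\ge0$. Then $\lambda\ne0$, and the vector $g=\beta-E[a;\,c>\lambda^{\mathrm T}a]$ satisfies $g\ge0$ and $\lambda^{\mathrm T}g=0$.*

**Proof.** Let $d$ be a unit coordinate vector or $-\lambda$, so that $\lambda+hd\ge0$ for $0<h\le1$. The quotient

$$
\frac{(c-(\lambda+hd)^{\mathrm T}a)^+-(c-\lambda^{\mathrm T}a)^+}{h}
$$

is at most $|d^{\mathrm T}a|$ in absolute value. As $h\downarrow0$, it tends to $-d^{\mathrm T}a$ if $c>\lambda^{\mathrm T}a$, and to $0$ if $c<\lambda^{\mathrm T}a$. By (A2) and dominated convergence,

$$
0\le\lim_{h\downarrow0}\frac{L(\lambda+hd)-L(\lambda)}{h}=d^{\mathrm T}g .
$$

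The coordinate vectors give $g\ge0$, and $d=-\lambda$ then gives $\lambda^{\mathrm T}g=0$. Finally, $c>0$ wp1 by (A2) with $w=0$. So $\lambda=0$ would imply $g=\beta-E[a]<0$, a contradiction. □

## 4. Probabilistic error analysis

We use the strong law of large numbers in its usual form: the averages of i.i.d. random vectors with a finite mean converge wp1 to that mean. A quotient of solution values is taken to be 1 if $z_n^I=0$.

**Theorem 4.1.** *Assume* (A1)–(A3), *and let $\lambda$ minimize $L$ over $w\ge0$. Then $z_n^H(\lambda)/z_n^I\to1$ with probability one. The same therefore holds for $z_n^G(\lambda)/z_n^I$.*

**Proof.** Let $\varrho=c/\lambda^{\mathrm T}a$ and $u(t)=E[a;\,\varrho>t]$. By (A2) with $w=t\lambda$, the ratio $\varrho$ has no atoms. So $u$ is continuous, and $u(t)\to0$ as $t\to\infty$. Lemma 3.1 says that

$$
u(1)\le\beta,\qquad \lambda^{\mathrm T}u(1)=\lambda^{\mathrm T}\beta>0 .
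$$

Fix $0<\theta<1$. By the intermediate value theorem, there is a $t>1$ with

$$
\lambda^{\mathrm T}u(t)=\theta\,\lambda^{\mathrm T}\beta .
$$

Since $u(t)\neq u(1)$, the event $\{1<\varrho\le t\}$ has positive probability. As $a>0$, it follows that $u(t)<u(1)\le\beta$ in every component.

Let $A_n$ be the sum of the $a_j$ with $j\le n$ and $\varrho_j>t$. By the strong law, $A_n/n\to u(t)$ wp1. Hence, wp1, we have $A_n\le n\beta$ for all large $n$, and Lemma 2.1 gives

$$
1\ \ge\ \frac{z_n^H(\lambda)}{z_n^I}\ \ge\ \frac{\lambda^{\mathrm T}A_n}{n\,\lambda^{\mathrm T}\beta}\ \longrightarrow\ \theta . \tag{2}
$$

Letting $\theta$ tend to 1 along a sequence completes the proof. □

**Remark 4.2.** The argument in [10] uses summable tail bounds, which do not depend on how instances of different sizes are related. Our proof gives this form of the result too, if the components of $a$ have finite second moments, as assumed in [10]. Hsu and Robbins [7] proved that i.i.d. variables $X_j$ with finite variance satisfy

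$$
\sum_{n}\Pr\Big\{\Big|\frac1n\sum_{j=1}^nX_j-E[X_1]\Big|>\delta\Big\}<\infty\qquad\text{for every }\delta>0 .
$$

Given $\varepsilon>0$, take $\theta>1-\varepsilon$ above. If $A_n/n$ is close enough to $u(t)$, then $A_n\le n\beta$ and the lower bound in (2) exceeds $1-\varepsilon$. Applying the result of [7] to each component of $A_n$ therefore gives

$$
\sum_n\Pr\{z_n^H(\lambda)/z_n^I<1-\varepsilon\}<\infty .
$$

By the Borel–Cantelli lemma, Theorem 4.1 then holds even if a new instance is drawn for each $n$.

The last example shows that (A2) cannot be omitted, even when $c$ and $a$ each have a bounded density.

**Example 4.3.** Let $a=(\alpha_1,\alpha_2)$ be uniform on the unit square, $c=\alpha_1+\alpha_2$ and $\beta=(3/8,1/4)$. For $R=\{\alpha_1>1/2\}$ we have $E[a;R]=\beta$, so

$$
L(w)\ge w^{\mathrm T}\beta+E[c-w^{\mathrm T}a;R]=E[c;R]=5/8 .
$$

Equality requires the linear form $c-w^{\mathrm T}a$ to vanish on the segment $\alpha_1=1/2$, and hence identically. Thus $\lambda=(1,1)$ is the unique minimizer, and all ratios equal 1.

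If ties are broken by index, the second constraint stops the simplified algorithm after $n/2+o(n)$ items, so $z_n^H(\lambda)/n\to1/2$ wp1. On the other hand, for each $s>1/2$ the items with $\alpha_1>s$ fit together for all large $n$, wp1. Letting $s\downarrow1/2$, and noting that $z_n^I\le 5n/8$ by the sum of the two constraints, we obtain $z_n^I/n\to5/8$ wp1. The quotient $z_n^H(\lambda)/z_n^I$ therefore tends to $4/5$.
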